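# Approximation by Networks of Bounded VC Dimension: The Exact Error near the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that approximates a random classifier on $m$ points must have a rich set of input-output functions. Kůrková and Sanguineti bounded the probability of an accurate approximation in terms of the growth function. We prove an inequality that contains their bound and remains informative up to the VC dimension at which exact interpolation becomes possible. Near this threshold, we show by a matching construction that the inequality is asymptotically optimal, including its constant. For a product prior, the least fraction of errors attainable with VC dimension $\varepsilon m$ below the threshold is $(1+o(1))R(\varepsilon)/\ln(1/\varepsilon)$, where $R$ is given explicitly by the rate-distortion function of the prior. For the uniform prior, this is $(2+o(1))\varepsilon^2/\ln(1/\varepsilon)$, twice the bound obtained by counting input-output functions. In the uniform case we also determine the exponent of the probability of a smaller error.

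## 1 Introduction

How accurately can a network of a given VC dimension compute a randomly chosen classification task? Kůrková and Sanguineti [1] studied this question for a function $f$ drawn from a product distribution $\mathrm P$ on the binary classifiers of $m$ points. Their main lower bound [1, Theorem 3(i)] has the form

$$
\mathrm P\bigl[\|f^\circ-\mathcal H^\circ\|_2^2<\mu_{\mathcal H}-\lambda\bigr]\le \Pi_{\mathcal H}(m)\,e^{-m\lambda^2/8}. \tag{1}
$$

Here $\mathcal H$ is the set of input-output (I/O) functions, $\Pi_{\mathcal H}$ is its growth function, $f^\circ=f/\sqrt m$, and $\mu_{\mathcal H}=\min_{h\in\mathcal H}\mathrm E\|f^\circ-h^\circ\|_2^2$.

When the VC dimension $d$ is much smaller than $m$, chaining improves (1) and shows that the error is within $O(\sqrt{d/m})$ of $\mu_{\mathcal H}$. See [2], and [3] for an explicit constant and recent applications. These estimates do not describe networks that approximate *accurately*. For the uniform prior, exact interpolation becomes possible at $d\approx m/2$. The bound (1) is vacuous once $\Pi_{\mathcal H}(m)\ge e^{m/2}$, which can already happen at $d=m/4$.

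Near the interpolation threshold, the best general estimate we know of is the sphere-covering bound. It multiplies the Sauer–Shelah bound [4] on the number of I/O functions by the volume of a Hamming ball. Venkatesh and Psaltis [5] used this kind of counting for perceptrons. For the uniform prior and $d=(1/2-\varepsilon)m$, it shows that a fraction of at least $(1-o(1))\varepsilon^2/\ln(1/\varepsilon)$ of the points is misclassified. In the other direction, the standard extremal class, a Hamming ball, misclassifies a fraction of about $\varepsilon$. The related packing problem was studied by Hu, Weinberger and Shayevitz [6].

We close the gap between these two estimates. The optimal fraction is

$$
(2+o(1))\,\frac{\varepsilon^2}{\ln(1/\varepsilon)}.
$$

More generally, Theorem 9 gives one asymptotically exact formula for all product priors whose average label uncertainty is bounded away from zero. The labels need not be identically distributed. For some such priors, counting I/O functions gives no positive lower bound at all.

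The lower bound follows from a strengthening of (1), which compares approximation on the whole domain with exact interpolation on a large random subset. The upper bound follows from a class that spends its errors on selecting one of exponentially many subclasses, almost without increasing its VC dimension.

Section 2 fixes notation. Section 3 compares two ways of degrading labels, and Section 4 derives the lower bounds. Section 5 proves their optimality. Section 6 gives consequences for particular priors and networks, and Section 7 discusses the scope of the results.

## 2 Preliminaries

Let $X=\{x_1,\dots,x_m\}$, and let $\mathcal H$ be a nonempty set of functions $X\to\{-1,1\}$. We write $\rho$ for the *Hamming distance*, so that

$$
\|f^\circ-\mathcal H^\circ\|_2^2=\frac4m\,\rho(f,\mathcal H).
$$

Restrictions to $U\subseteq X$ are denoted by $f_U$ and $\mathcal H_U$. A set $U$ is *shattered* if $\mathcal H_U$ contains all $2^{|U|}$ functions. The *VC dimension* $d_V(\mathcal H)$ is the largest size of a shattered set. We put $d_V(\emptyset)=0$.

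For a product prior $\mathrm P$, let $p_i\le1/2$ be the probability of the less likely label at $x_i$, and let $\bar p=\frac1m\sum_i p_i$. We encode this label by $1$ and the other by $0$, and identify $x_i$ with $i$. Functions thus become vectors in $\{0,1\}^m$, with the same distances and VC dimensions. The *weight* $|f|$ is the number of ones in $f$. A Hamming ball of radius $d$ has VC dimension at most $d$.

The following weighted form of the Sauer–Shelah lemma is a standard consequence of shifting [7].

**Proposition 1.** *If $d_V(\mathcal H)\le d$, then $\mathrm P[f\in\mathcal H]\le \mathrm P[|f|\le d]$.*

**Proof.** The down-shift in coordinate $i$ changes $h_i=1$ to $0$ in each $h\in\mathcal H$, unless the resulting vector already belongs to $\mathcal H$. It is injective and does not increase the VC dimension [7]. Since $p_i\le1/2$, it does not decrease the probability of the class. Repeated shifts lead to a downward closed class. Such a class shatters the support of each of its members, so all members have weight at most $d$. $\square$

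Balls attain equality. We therefore call $\bar p m$ the *interpolation threshold*.

Let $\varphi(x)=-x\ln x-(1-x)\ln(1-x)$ be the binary entropy, and let $D(\cdot\|\cdot)$ be relative entropy. Numbers used as arguments of $D$ stand for Bernoulli distributions. For $0<\varepsilon<\bar p$, define $\theta=\theta(\varepsilon)\in(0,1/2)$ and $R(\varepsilon)$ by

$$
\frac1m\sum_{i=1}^m(p_i-\theta)_+=\varepsilon,
\qquad
R(\varepsilon)=\frac1m\sum_{i=1}^m\bigl(\varphi(p_i)-\varphi(\theta)\bigr)_+ . \tag{2}
$$

This is Shannon's rate-distortion function of the prior at Hamming distortion $\bar p-\varepsilon$, although we use only the formula (2). We also put $t(\varepsilon)=\ln\frac{1-\theta}{\theta}$. For the uniform prior,

$$
R(\varepsilon)=\ln2-\varphi(1/2-\varepsilon)=2\varepsilon^2+O(\varepsilon^4).
$$

**Proposition 2.** *Let $\theta=\theta(\varepsilon)$, $t=t(\varepsilon)$ and $\gamma=1/2-\theta$. Then*

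*(i) $\theta\ge\bar p-\varepsilon$ and $\gamma\ge\varepsilon$;*

*(ii) $2\gamma\varepsilon\le R(\varepsilon)\le t\varepsilon\le2\gamma\varepsilon/\theta$;*

*(iii) $0\le R(\varepsilon)-R(\varepsilon')\le\frac{\varepsilon-\varepsilon'}{\theta\varepsilon}R(\varepsilon)$ for $0<\varepsilon'<\varepsilon$.*

**Proof.** Part (i) follows from $p_i-\theta\le(p_i-\theta)_+\le\gamma$. The chord slope

$$
k(p,x)=\frac{\varphi(p)-\varphi(x)}{p-x}
$$

is nonincreasing in each argument. Together with Pinsker's inequality, this gives

$$
2\gamma\le k(1/2,\theta)\le k(p,\theta)\le\varphi'(\theta)=t\le2\gamma/\theta
\qquad(\theta<p\le1/2), \tag{3}
$$

which proves (ii). As $0\le\varphi'\le t$ on $[\theta,1/2]$, termwise comparison in (2) gives $0\le R(\varepsilon)-R(\varepsilon')\le t(\varepsilon-\varepsilon')$. By (ii), $t\le R(\varepsilon)/(\theta\varepsilon)$, and (iii) follows. $\square$

We use Hoeffding's inequality [8] in the following form. If $S$ is a sum of $n$ independent variables, each ranging over an interval of length $c$, then for $s>0$,

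$$
\mathrm E e^{s(S-\mathrm ES)}\le e^{ns^2c^2/8},
\qquad
\Pr[S-\mathrm ES\ge s]\le e^{-2s^2/(nc^2)}.
$$

## 3 Probabilistic framework for noisy and erased labels

For a distribution $\nu$ on $\{0,1\}^m$, let $\nu_U$ be its marginal on $U$. Let $\nu^\zeta$ be the distribution obtained by flipping each coordinate independently with probability $\zeta$. Write $x*\zeta=x(1-\zeta)+(1-x)\zeta$ and $v(x)=x(1-x)$.

Given a product prior $\mathrm P$ and $0<\zeta<1/2$, put

$$
\kappa=\frac{\zeta(1-\zeta)}{(1-2\zeta)^2},
\qquad
\tau_i=\frac{\kappa}{v(p_i)}\ln\Bigl(1+\frac{v(p_i)}{\kappa}\Bigr)\le1,
$$

with $\tau_i=1$ if $p_i=0$. Let $U(\mathrm P,\zeta)$ be the random set obtained from $X$ by deleting each $i$ independently with probability $\tau_i$. We set $U(\mathrm P,0)=X$. Since $p_i\le1/2$,

$$
p_i\tau_i\le\sigma(\zeta):=2\kappa\ln\Bigl(1+\frac1{4\kappa}\Bigr). \tag{4}
$$

The next proposition says that these deletions lose at least as much relative entropy as the flips do. For the uniform prior, a comparison of this kind follows from the "more capable" ordering of Körner and Marton [9]. Comparisons in the opposite direction are due to Samorodnitsky and to Polyanskiy and Wu [10]. Replacing one channel at a time is a standard method in this area.

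**Proposition 3.** *Let $0\le\zeta<1/2$ and $U=U(\mathrm P,\zeta)$. For every distribution $\nu$ on $\{0,1\}^m$,*

$$
\mathrm E_U D(\nu_U\|\mathrm P_U)\le D(\nu^\zeta\|\mathrm P^\zeta).
$$

**Proof.** We may assume $\zeta>0$. We first show that

$$
(1-\tau_i)D(x\|p_i)\le D(x*\zeta\,\|\,p_i*\zeta)\qquad(0\le x\le1). \tag{5}
$$

If $p_i=0$, the left side is understood as zero. Otherwise put $p=p_i$, $x_u=p+u(x-p)$ and $w(u)=(1-u)/v(x_u)$ for $0\le u<1$. Since $v(x*\zeta)=(1-2\zeta)^2(v(x)+\kappa)$, the second derivatives in $x$ of the two divergences are $1/v(x)$ and $1/(v(x)+\kappa)$. Taylor's formula gives

$$
D(x\|p)=(x-p)^2\int_0^1w(u)\,du,
$$

$$
D(x\|p)-D(x*\zeta\|p*\zeta)=(x-p)^2\int_0^1w(u)\frac{\kappa}{v(x_u)+\kappa}\,du .
$$

The function $u\mapsto v(x_u)$ is concave and nonnegative on $[0,1]$. Hence $w$ is nonincreasing and $v(x_u)\ge(1-u)v(p)$. By Chebyshev's integral inequality for oppositely monotone functions, the last integral is at most

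$$
\int_0^1w(u)\,du\int_0^1\frac{\kappa\,du}{(1-u)v(p)+\kappa}=\tau_i\int_0^1w(u)\,du .
$$

This proves (5).

Now pass each coordinate $j$ independently through one of two channels: erasure with probability $\tau_j$, or a flip with probability $\zeta$. Consider the relative entropy between the outputs for the inputs $\nu$ and $\mathrm P$. Fix the channels outside coordinate $i$, denote their output by $V$, and let $x_V=\nu[f_i=1\mid V]$.

Under $\mathrm P$, the label $f_i$ is independent of $V$. By the chain rule, the relative entropy equals that of $V$ plus the mean of one side of (5) at $x=x_V$: the left side for erasure and the right side for a flip. So replacing erasure by a flip cannot decrease it. Making this replacement in all coordinates proves the statement. $\square$

## 4 Accuracy of approximation

The proof of the next theorem uses Marton's device of conditioning on the event to be estimated [11]. It also uses the observation of Polyanskiy and Wu [12] that adding noise makes entropies stable under small changes in Hamming distance.

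**Theorem 4.** *Let $\mathrm P$ be a product prior, $0\le\xi\le1/2$, $0\le\zeta<1/2$, and $\omega=\xi*\zeta>0$. Let $U=U(\mathrm P^\xi,\zeta)$. For every class $\mathcal H$ and every $r$,*

$$
\ln\mathrm P[\rho(f,\mathcal H)\le r]\le mD(\zeta\|\omega)+r(1-2\zeta)\ln\frac{1-\omega}{\omega}+\mathrm E_U\ln\mathrm P^\xi[f_U\in\mathcal H_U].
$$

**Proof.** Let $E=\{f:\rho(f,\mathcal H)\le r\}$, and assume $\mathrm P(E)>0$. Draw $f$ from $\mathrm P(\cdot\mid E)$. Let $h=h(f)$ be a nearest element of $\mathcal H$, and let $\nu$ be its distribution. Obtain $g$ from $h$ by flips with probability $\zeta$. Separately, draw $f'$ from $\mathrm P$ and obtain $g'$ from it by flips with probability $\omega$.

Given $f$, the bit $g_i$ differs from $f_i$ with probability $\zeta$ if $h_i=f_i$, and with probability $1-\zeta$ otherwise. Moreover,

$$
D(1-\zeta\|\omega)-D(\zeta\|\omega)=(1-2\zeta)\ln\frac{1-\omega}\omega\ge0 .
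$$

Applying the chain rule to $(f,g)$ and $(f',g')$, and then discarding the first components, we obtain

$$
D(\nu^\zeta\|\mathrm P^\omega)\le-\ln\mathrm P(E)+mD(\zeta\|\omega)+r(1-2\zeta)\ln\frac{1-\omega}\omega .
$$

As $\mathrm P^\omega=(\mathrm P^\xi)^\zeta$, Proposition 3 bounds the left side from below by $\mathrm E_UD(\nu_U\|\mathrm P^\xi_U)$. Since $\nu_U$ is supported on $\mathcal H_U$, we have $D(\nu_U\|\mathrm P^\xi_U)\ge-\ln\mathrm P^\xi[f_U\in\mathcal H_U]$. $\square$

The case $\zeta=0$ contains (1). Indeed, for $\xi=1/(1+e^\lambda)$ we have $\mathrm P^\xi(h)=(1-\xi)^m\,\mathrm Ee^{-\lambda\rho(f,h)}$, so Theorem 4 gives

$$
\mathrm P[\rho(f,\mathcal H)\le r]\le\sum_{h\in\mathcal H}\mathrm E\,e^{\lambda(r-\rho(f,h))}.
$$

For $r=m(\mu_{\mathcal H}-\lambda)/4$, Hoeffding's inequality bounds each term by $e^{-m\lambda^2/8}$.

The improvement comes from $\zeta>0$. Taking $\xi=0$ yields

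$$
\ln\mathrm P[\rho(f,\mathcal H)\le r]\le r\ln(1/\zeta)+\mathrm E_U\ln\mathrm P[f_U\in\mathcal H_U]. \tag{6}
$$

Sphere covering pays about $\ln(m/r)$ for each error. The bound (6) pays $\ln(1/\zeta)$, in exchange for deleting some points.

**Theorem 5.** *Let $0<\varepsilon<\bar p$ and $d_V(\mathcal H)\le(\bar p-\varepsilon)m$. Let $\delta\ge0$ and $0<\zeta<1/2$ satisfy*

$$
\varepsilon':=\varepsilon-\sigma(\zeta)>0,\qquad \Lambda:=R(\varepsilon')-\delta\ln(1/\zeta)>0 .
$$

*Then, with $t=t(\varepsilon')$,*

$$
\mathrm P\bigl[\|f^\circ-\mathcal H^\circ\|_2^2\le4\delta\bigr]\le e^{-m\Lambda/2}+e^{-m\Lambda^2/(2t^2)} .
$$

*For the uniform prior, this probability is at most $e^{-m\Lambda}$.*

**Proof.** Put $\theta=\theta(\varepsilon')$, $d=(\bar p-\varepsilon)m$ and $E=\{f:\rho(f,\mathcal H)\le\delta m\}$. Let $\mathrm P'$ be the product prior whose parameters $q_i\le1/2$ satisfy

$$
\frac{q_i}{1-q_i}=\min\Bigl\{1,\ e^t\frac{p_i}{1-p_i}\Bigr\}.
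$$

Let $n_i=1-q_i+q_ie^{-t}$. By Proposition 1 and Markov's inequality, for every $U\subseteq X$,

$$
\ln\mathrm P'[f_U\in\mathcal H_U]\le td+\sum_{i\in U}\ln n_i .
$$

Jensen's inequality gives $-\ln n_i\le tq_i$. Applying (6) and (4) to $\mathrm P'$, we get

$$
\ln\mathrm P'(E)\le\delta m\ln(1/\zeta)+t(\bar p-\varepsilon')m+\sum_{i=1}^m\ln n_i . \tag{7}
$$

If $p_i\ge\theta$, then $q_i=1/2$ and $D(p_i\|q_i)+\ln n_i=\varphi(\theta)-\varphi(p_i)-t\theta$. If $p_i<\theta$, the log-likelihood ratio of the $i$-th marginals is $-tf_i-\ln n_i$, so $D(p_i\|q_i)+\ln n_i=-tp_i$. Since $\sum_i\min(p_i,\theta)=(\bar p-\varepsilon')m$, the bound (7) becomes

$$
\ln\mathrm P'(E)\le-D(\mathrm P\|\mathrm P')-m\Lambda . \tag{8}
$$

For the uniform prior, $\mathrm P'=\mathrm P$ and we are done.

In general, $\ln(\mathrm P(f)/\mathrm P'(f))$ is, under $\mathrm P$, a sum of independent variables with ranges of length at most $t$. It exceeds $D(\mathrm P\|\mathrm P')+m\Lambda/2$ with probability at most $e^{-m\Lambda^2/(2t^2)}$. By (8), the remaining part of $E$ has $\mathrm P$-probability at most $e^{-m\Lambda/2}$. $\square$

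## 5 Classes with optimal accuracy

A union of even two classes can have about twice the VC dimension of either. We first give a family in which the increase is only logarithmic in the number of classes.

**Proposition 6.** *Let $Y_1,\dots,Y_N$ be disjoint finite sets and $\Delta>0$. On each $Y_j$, let at most $Q$ classes $\mathcal G_{j,u}$ be given, together with numbers $d_{j,u}$ such that*

$$
d_V(\mathcal G_{j,u})\le d_{j,u},\qquad d_V\Bigl(\bigcup_{u'}\mathcal G_{j,u'}\Bigr)\le d_{j,u}+\Delta .
$$

*Then any union of $K\ge1$ products $\prod_j\mathcal G_{j,u_j}$, each with $\sum_jd_{j,u_j}\le d$, has VC dimension at most $d+\Delta Q\ln K$.*

**Proof.** Let $S$ be shattered by the union, and put $S_j=S\cap Y_j$. Then $|S_j|\le d_{j,u}+\Delta$ for all $j,u$. So each of the products has at least $(|S|-d)/\Delta$ indices $j$ with $|S_j|>d_{j,u_j}$.

Choose a random labeling of $S$ as follows. Independently for each $j$, choose an index $u$ uniformly. If $|S_j|>d_{j,u}$, label $S_j$ by a pattern that $\mathcal G_{j,u}$ does not realize. Otherwise label it arbitrarily.

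A given product realizes this labeling with probability at most $e^{-(|S|-d)/(\Delta Q)}$. One of the $K$ products always realizes it, so $1\le Ke^{-(|S|-d)/(\Delta Q)}$. $\square$

The next proposition is the main step. A few errors on a separate part of the domain select any member of such a family. The selection rule is a form of random binning, as in coding with side information [13]. The point is that it can be arranged with almost no increase in VC dimension.

**Proposition 7.** *Let $\mathfrak G$ be a family of $M\ge1$ classes on $Y$. Suppose that the union of any $K\ge1$ of them has VC dimension at most $d+\Gamma\ln K$, where $\Gamma>0$. Let $Z$ be disjoint from $Y$, and let the integers $1\le r\le A\le|Z|$ satisfy*

$$
M\le\Bigl(\frac{A}{r\Gamma}\Bigr)^r .
$$

*Put $B=|Z|+\ln M+2$. Then there is a class $\mathcal F$ on $Z\cup Y$ with*

$$
d_V(\mathcal F)\le A+d+\Gamma\ln(6B)
$$

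*such that $\rho((a,y),\mathcal F)\le r$ whenever $a\in\{0,1\}^Z$, $|a|\le A$ and $y\in\bigcup\mathfrak G$.*

**Proof.** Let $V\subseteq Z$ contain each point independently with probability $\pi=1-e^{-1/\Gamma}$. Let $x$ be the probability that $V$ meets a given set of size $A$ in at most $r$ points. As $\pi/(1-\pi)\ge1/\Gamma$,

$$
x\ge\binom Ar\pi^r(1-\pi)^{A-r}\ge\Bigl(\frac A{r\Gamma}\Bigr)^re^{-A/\Gamma}\ge Me^{-A/\Gamma}.
$$

Assign to each $\mathcal G\in\mathfrak G$ its own $\lceil B/x\rceil\le2B/x$ independent copies of $V$. We claim that, with positive probability, both of the following hold.

(a) For every $\mathcal G$ and every $S\subseteq Z$ with $|S|\le A$, some set assigned to $\mathcal G$ meets $S$ in at most $r$ points.

(b) For every such $S$, at most $6Be^{(A-|S|)/\Gamma}$ of all the assigned sets are disjoint from $S$.

Property (a) fails with probability at most $2^{|Z|}Me^{-B}\le e^{-2}$. The count in (b) is binomial, with mean at most

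$$
\frac{2BM}{x}e^{-|S|/\Gamma}\le\lambda_S:=2Be^{(A-|S|)/\Gamma}.
$$

By the exponential Markov inequality, it exceeds $3\lambda_S$ with probability at most $e^{(e-1)\lambda_S-3\lambda_S}\le e^{-2B}$. Thus (b) fails with probability at most $e^{-4}$, and the claim follows.

Fix such an assignment. Let $\mathcal F$ consist of the pairs $(a,y)$ with $|a|\le A$ for which there is a class $\mathcal G\in\mathfrak G$ such that $y\in\mathcal G$ and $a$ vanishes on some set assigned to $\mathcal G$. The distance bound follows from (a), by changing at most $r$ ones to zeros.

Suppose that $\mathcal F$ shatters $S\cup S'$, where $S\subseteq Z$ and $S'\subseteq Y$. Then $|S|\le A$, and the members equal to $1$ on $S$ shatter $S'$. These members arise only from assigned sets disjoint from $S$. By (b) and the hypothesis on $\mathfrak G$,

$$
|S'|\le d+\Gamma\ln\bigl(6Be^{(A-|S|)/\Gamma}\bigr)=d+\Gamma\ln(6B)+A-|S| .\qquad\square
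$$

The classes on the individual blocks come from Shannon's random covering argument [14, Chapter 10]. We include the quantitative form that we need.

**Proposition 8.** *Let $y\in\{0,1\}^b$ have independent coordinates with parameters $p_i\in(\theta',1/2]$, where $\theta'>0$. Put $t'=\ln\frac{1-\theta'}{\theta'}$ and $I=\sum_i(\varphi(p_i)-\varphi(\theta'))$. Let $0<\eta<1$ and $s\ge\sqrt{b/\eta}$. Then there are $\lceil\eta^{-1}e^{I+2t's}\rceil$ Hamming balls of radius $\theta'b+s$ whose union contains $y$ with probability at least $1-3e^{-1/\eta}$.*

**Proof.** Write $y=c\oplus z$, where all $c_i,z_i$ are independent, with parameters $(p_i-\theta')/(1-2\theta')$ and $\theta'$, respectively. The variable $\iota=\ln(\Pr(y\mid c)/\Pr(y))$ has mean $I$. It is a sum of independent terms with ranges of length at most $2t'$.

Call $(y,c)$ good if $\rho(y,c)\le\theta'b+s$ and $\iota\le I+2t's$. By Hoeffding's inequality, this fails with probability at most $2e^{-2/\eta}$. Let $g(y)=\Pr[\text{good}\mid y]$.

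For fixed $y$, an independent copy of $c$ forms a good pair with $y$ with probability at least $e^{-I-2t's}g(y)$. Take the stated number of independent copies as centers. None forms a good pair with $y$ with probability at most

$$
e^{-g(y)/\eta}\le1-g(y)+e^{-1/\eta},
$$

by convexity. Averaging over $y$ shows that some choice of centers works. $\square$

We can now determine the optimal accuracy.

**Theorem 9.** *For every $p_0\in(0,1/2]$ there are $\varepsilon_0,C>0$ with the following property. Let $0<\varepsilon<\varepsilon_0$, $m\ge\varepsilon^{-10}$, and let $\mathrm P$ be a product prior with $\bar p\ge p_0$. Put*

$$
\ell=\ln(1/\varepsilon),\qquad\eta=\ell^{-1/6},\qquad\delta_*=\frac{R(\varepsilon)}{\ell},
$$

*and let $\mathcal H$ range over all classes with $d_V(\mathcal H)\le(\bar p-\varepsilon)m$.*

*(i) Every such class satisfies*

$$
\mathrm P\bigl[\|f^\circ-\mathcal H^\circ\|_2^2>4(1-\eta)\delta_*\bigr]\ge1-2e^{-\eta^2\varepsilon^2m/C}.
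$$

*(ii) Some such class satisfies*

$$
\mathrm P\bigl[\|f^\circ-\mathcal H^\circ\|_2^2\le4(1+C\eta)\delta_*\bigr]\ge1-4e^{-\varepsilon^9m}.
$$

*(iii) Consequently,*

$$
\min_{\mathcal H}\mathrm E\|f^\circ-\mathcal H^\circ\|_2^2=(1+O(\eta))\,\frac{4R(\varepsilon)}{\ln(1/\varepsilon)} .
$$

*(iv) For the uniform prior and $\eta\le\alpha\le1$,*

$$
\max_{\mathcal H}\mathrm P\bigl[\|f^\circ-\mathcal H^\circ\|_2^2\le4\alpha\delta_*\bigr]=\exp\bigl(-2\varepsilon^2m\,(1-\alpha+O(\eta))\bigr).
$$

*The implied constants depend only on $p_0$.*

**Proof.** All asymptotic notation refers to $\varepsilon\to0$ and is uniform in $m$ and $\mathrm P$. Write $R=R(\varepsilon)$. By Proposition 2, $R\ge2\varepsilon^2$.

*Lower bounds on the error.* Apply Theorem 5 with $\zeta=\varepsilon/\ell^2$ and $\delta=\alpha\delta_*$, where $0\le\alpha\le1$. Then $\sigma(\zeta)\le3\varepsilon/\ell$, so $R(\varepsilon')\ge(1-O(1/\ell))R$ by Proposition 2. As $\ln(1/\zeta)=\ell+2\ln\ell$,

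$$
\Lambda\ge(1-\alpha-\eta/2)R,\qquad t(\varepsilon')\le t(\varepsilon)\le\frac{2R}{p_0\varepsilon}.
$$

Taking $\alpha=1-\eta$ gives (i). The upper bound on the probability in (iv) follows from the bound $e^{-m\Lambda}$, which is trivially valid also when $\Lambda\le0$.

*Parameters of the construction.* Let $\varepsilon_1=(1+3\eta)\varepsilon$, $\theta=\theta(\varepsilon_1)$ and $\gamma=1/2-\theta$. Proposition 2 gives

$$
\theta\ge p_0/2,\qquad\gamma\ge\varepsilon,\qquad R(\varepsilon_1)=(1+O(\eta))R,\qquad R=O(\gamma\varepsilon). \tag{9}
$$

Put

$$
\theta'=\theta-\eta\gamma,\qquad t'=\ln\frac{1-\theta'}{\theta'},\qquad b=\lceil\eta^{-5}\gamma^{-2}\rceil,\qquad s=\eta^2\gamma b .
$$

Then $\theta'\ge p_0/4$, $t'=O(\gamma)$, $b\le\varepsilon^{-3}$ and $s^2\ge b/\eta$.

*Step 1: partition of the domain.* Order the points so that $p_1\ge\dots\ge p_m$. Let $Z$ consist of the indices divisible by $J=\lceil1/\eta\rceil$. By monotonicity,

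$$
\sum_{i\in Z}(p_i-\theta)_+\le\eta\varepsilon_1m,\qquad\sum_{i\in Z}p_i\ge\frac{\bar pm}{J}-\frac12\ge\frac{\eta p_0m}{3}. \tag{10}
$$

Let $T=\{i\notin Z:p_i>\theta\}$ and $g_0=\sum_{i\in T}(p_i-\theta)$. Let $Y$ be the longest initial segment of $T$ whose size is divisible by $b$ and for which

$$
g:=\sum_{i\in Y}(p_i-\theta')\le g_0 .
$$

The corresponding sum over all of $T$ is at least $g_0$, so maximality gives $g\ge g_0-b$. Thus

$$
(1-\eta)\varepsilon_1m-b\le g\le\varepsilon_1m,\qquad\eta\gamma|Y|\le g. \tag{11}
$$

Split $Y$ into blocks $Y_1,\dots,Y_N$ of size $b$, and let $X_0=X\setminus(Y\cup Z)$. Put $I_j=\sum_{i\in Y_j}(\varphi(p_i)-\varphi(\theta'))$.

Since $|\varphi''|=O(1)$ on $[\theta',1/2]$, the chord slopes satisfy $0\le k(p_i,\theta')-k(p_i,\theta)=O(\eta\gamma)$ for $i\in T$. By (3), $k(p_i,\theta')=(1+O(\eta))k(p_i,\theta)$.

The inequality $g\le g_0$ says that $\eta\gamma|Y|\le\sum_{i\in T\setminus Y}(p_i-\theta)$. The slopes $k(p_i,\theta')$ are positive, and those on $Y$ are no larger than those on $T\setminus Y$. Therefore

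$$
\sum_jI_j=\sum_{i\in Y}(p_i-\theta+\eta\gamma)k(p_i,\theta')\le\sum_{i\in T}(p_i-\theta)k(p_i,\theta')\le(1+O(\eta))mR. \tag{12}
$$

For $i\in Y$ we have $\eta\gamma\le p_i-\theta'\le2\gamma$ and $2\gamma\le k(p_i,\theta')\le t'$. Hence

$$
2\eta^{-4}\le2\eta\gamma^2b\le I_j\le2\gamma t'b=O(\eta^{-5})=O(\eta\ell). \tag{13}
$$

*Step 2: classes on $Y$.* Apply Proposition 8 to each block, obtaining $Q_j$ balls. By (13),

$$
\ln(Q_j+1)\le I_j+2t's+\ln(3/\eta)=(1+O(\eta))I_j . \tag{14}
$$

Let $\mathcal G_{j,0}$ be the set of vectors on $Y_j$ of weight at most $d_{j,0}:=\sum_{i\in Y_j}p_i+\ell\sqrt b$. For $1\le u\le Q_j$, let $\mathcal G_{j,u}$ be the intersection of $\mathcal G_{j,0}$ with the $u$-th ball, and put $d_{j,u}=\theta'b+s$. Then

$$
d_{j,0}-d_{j,u}\le2\gamma b+\ell\sqrt b\le\Delta:=\ell^2/\gamma .
$$

So Proposition 6 applies with $Q=\max_j(Q_j+1)$. By (13) and (14),

$$
\Gamma:=\Delta Q\le\gamma^{-1}e^{O(\eta\ell)}\le\varepsilon^{-2}. \tag{15}
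$$

Call an index vector $u=(u_1,\dots,u_N)$ *admissible* if it has at most $n_0:=4e^{-1/\eta}N+\varepsilon^3m/b$ zero entries. By (12) and (14), the number $M$ of admissible vectors satisfies

$$
\ln M\le(1+O(\eta))mR. \tag{16}
$$

By (11), $Ns\le\eta g$ and $\Delta N\le\ell^2g$. Also $\Delta/b\le\ell^2$. It follows that $\Delta n_0=o(\eta\varepsilon m)$. Since $(1-\eta)^2(1+3\eta)=1+\eta+O(\eta^2)$, every admissible $u$ satisfies

$$
\begin{aligned}
\sum_jd_{j,u_j}&\le N(\theta'b+s)+\Delta n_0\\
&\le\sum_{i\in Y}p_i-(1-\eta)g+o(\eta\varepsilon m)\\
&\le\sum_{i\in Y}p_i-(1+\eta/2)\varepsilon m=:d_Y .
\end{aligned}
$$

Write $\mathcal G_u=\prod_j\mathcal G_{j,u_j}$. By Proposition 6, any union of $K$ admissible products has VC dimension at most $d_Y+\Gamma\ln K$.

*Step 3: typical functions.* Put

$$
A=\Bigl\lfloor\sum_{i\in Z}p_i+\varepsilon^3m\Bigr\rfloor,\qquad A_0=\sum_{i\in X_0}p_i+\varepsilon^3m .
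$$

Call block $j$ *heavy* if $f_{Y_j}\notin\mathcal G_{j,0}$, and *uncovered* if $f_{Y_j}\notin\bigcup_{u\ge1}\mathcal G_{j,u}$. A block is heavy with probability at most $e^{-2\ell^2}\le\min(\varepsilon^3,e^{-1/\eta})$. It is therefore uncovered with probability at most $4e^{-1/\eta}$.

Let $E$ be the event that all of the following hold:

- $|f_Z|\le A$;
- $|f_{X_0}|\le A_0$;
- at most $n_0$ blocks are uncovered;
- at most $2\varepsilon^3m/b$ blocks are heavy.

By Hoeffding's inequality and $N\le m/b$, each condition fails with probability at most $e^{-2\varepsilon^6m/b}$. Thus

$$
\mathrm P(E)\ge1-4e^{-\varepsilon^9m}. \tag{17}
$$

For $f\in E$, set $u_j(f)=0$ on uncovered blocks. On the other blocks, choose $u_j(f)\ge1$ with $f_{Y_j}\in\mathcal G_{j,u_j(f)}$. Then $u(f)$ is admissible. Replacing the heavy blocks by zeros changes at most $2\varepsilon^3m$ labels and moves $f_Y$ into $\mathcal G_{u(f)}$.

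*Step 4: assembling the class.* Let $r$ be an integer with $1\le r\le mR$. By (9) and (10), $A\ge\eta p_0m/4\ge r$. Also $A\le|Z|/2+\varepsilon^3m\le|Z|$. By (9) and (15), there is $C_1=C_1(p_0)$ such that

$$
\frac A{r\Gamma}\ge\frac{\eta p_0}{4R\Gamma}\ge e^{(1-C_1\eta)\ell}.
$$

Let $\mathcal U$ be any nonempty set of at most $e^{(1-C_1\eta)\ell r}$ admissible vectors. Apply Proposition 7 to the classes $\mathcal G_u$, $u\in\mathcal U$. Here $B\le2m$ by (16). Let $\mathcal H$ be the product of the resulting class with the set of vectors on $X_0$ of weight at most $A_0$. Since $m\ge\varepsilon^{-10}$,

$$
\begin{aligned}
d_V(\mathcal H)&\le A+d_Y+\Gamma\ln(12m)+A_0\\
&\le\bar pm-(1+\eta/2)\varepsilon m+2\varepsilon^3m+\varepsilon^{-2}\ln(12m)\le(\bar p-\varepsilon)m .
\end{aligned}
$$

By Step 3,

$$
\rho(f,\mathcal H)\le r+2\varepsilon^3m\qquad\text{whenever }f\in E\text{ and }u(f)\in\mathcal U. \tag{18}
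$$

Note that $1\le\varepsilon^3m=o(\eta\delta_*m)$.

By (16), we can include all admissible vectors in $\mathcal U$ with some $r=(1+O(\eta))\delta_*m\le mR$. Then (17) and (18) give (ii). Part (iii) follows from (i) and (ii), because the error is at most $4$ and both exceptional probabilities are $o(\eta\delta_*)$.

For (iv), take $r=\lfloor\alpha\delta_*m-2\varepsilon^3m\rfloor$ and $M'=\min\{M,\lfloor e^{(1-C_1\eta)\ell r}\rfloor\}$. Let $\mathcal U$ consist of the $M'$ admissible vectors with the largest values of $\mathrm P[f\in E,\ u(f)=u]$. By (16)–(18),

$$
\mathrm P[\rho(f,\mathcal H)\le\alpha\delta_*m]\ge\mathrm P(E)\frac{M'}M\ge e^{-(1-\alpha+O(\eta))mR}.
$$

As $R=2\varepsilon^2+O(\varepsilon^4)$ for the uniform prior, this completes the proof. $\square$

## 6 Neural networks near the interpolation threshold

Theorems 4, 5 and 9(i) apply to the I/O functions of any network with a binary output, on any data set. The table lists the optimal fraction of misclassified points for three priors. It follows from (2) and Theorem 9, letting first $m\to\infty$ and then $\varepsilon\to0$.

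| Prior | VC dimension | Optimal fraction of errors, up to a factor $1+o(1)$ |
|---|---|---|
| $p_i=1/2$ | $(1/2-\varepsilon)m$ | $2\varepsilon^2/\ln(1/\varepsilon)$ |
| $p_i=i/(2m)$ | $(1/4-\varepsilon)m$ | $\frac83\varepsilon^{3/2}/\ln(1/\varepsilon)$ |
| $p_i=p\in(0,1/2)$ | $(p-\varepsilon)m$ | $\varepsilon\ln\frac{1-p}{p}\big/\ln(1/\varepsilon)$ |

In the first row, sphere covering gives only $\varphi(\delta)\ge R(\varepsilon)$ for the fraction $\delta$ of errors. This yields half of the true value.

In the second row, the prior has entropy $(1/2+o(1))m$, so a set of $e^{(1/2+o(1))m}$ functions contains $f$ with probability tending to one. The Sauer–Shelah bound allows $e^{(\varphi(1/4-\varepsilon)+o(1))m}$ functions, and $\varphi(1/4)>0.56$. Hence this bound on the number of functions cannot by itself imply a positive error.

In the third row, counting does give the correct first-order lower bound. The new part there is the construction that attains it.

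Inverting the first row gives the complexity needed for a prescribed accuracy. The least VC dimension that allows a uniformly random classifier to be computed with at most $\delta m$ errors, with probability at least $1/2$, is

$$
\frac m2\Bigl(1-(1+o(1))\sqrt{\delta\ln(1/\delta)}\Bigr), \tag{19}
$$

as $m\to\infty$ and then $\delta\to0$. ReLU networks with $L$ layers and $W$ parameters have VC dimension $O(LW\ln W)$ [15], and their VC dimension must reach (19) to achieve this accuracy.

For a single threshold perceptron with $n$ inputs, the VC dimension is at most $n+1$. Suppose that $m=(2+\beta)(n+1)$ and that the labels are uniformly random. Then on every data set, with high probability, the perceptron misclassifies a fraction of at least

$$
(1-o(1))\frac{\beta^2}{8\ln(1/\beta)}
$$

of the points, as $n\to\infty$ and then $\beta\to0$. The counting method of [5] gives $16$ in place of $8$. For Gaussian inputs, stronger bounds that use the input distribution are known [16].

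## 7 Discussion

Near the interpolation threshold, bounded VC dimension restricts approximation more than the resulting bound on the number of I/O functions does. The additional restriction comes from the traces of the class on slightly smaller domains. Theorem 4 takes these traces into account, and Theorem 9 shows that to first order there is no further obstruction.

The optimal trade-off has a coding interpretation. Lowering the VC dimension by $\varepsilon m$ requires $mR(\varepsilon)$ nats of information about the task. Each misclassified point can supply about $\ln(1/\varepsilon)$ nats, and no more.

Theorems 4 and 5 hold for every $m$, but we prove optimality only for small $\varepsilon$ and $m\ge\varepsilon^{-10}$. We do not determine the exact error at a fixed positive distance from the threshold. The optimal classes are constructed probabilistically, and we do not show that a standard network architecture attains the same accuracy at the same VC dimension.
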